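# Large Coding Gain Forces Large ML Stopping Redundancy in Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the binary erasure channel, iterative decoding becomes equivalent to maximum-likelihood (ML) decoding once enough redundant rows are adjoined to a parity-check matrix. The least number of rows that suffices is the ML stopping redundancy. In this work, it is shown that every binary linear $[n,k,d]$ code with $n\ge2$ has ML stopping redundancy at least $2^{c(kd/n)^{\alpha}}-n$, where $c,\alpha>0$ are absolute constants. The bound remains valid if the parity checks may involve hidden variables. Consequently, at rates bounded away from zero, polynomially many checks can give exact ML performance only if the minimum distance is polylogarithmic in $n$. Logarithmic distance is attainable. Nothing is assumed about the dual distance, so the bound applies to low-density parity-check codes. The proof rests on a duality theorem: a code whose coding gain $kd/n$ exceeds a fixed power of $\log n$ can be punctured and shortened so that its dual has polynomially related coding gain. The exponent obtained, $\alpha=1/1100$, is not optimized.

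## I. Introduction

Iterative decoding on the binary erasure channel (BEC) repeatedly finds a parity check with one erased symbol and solves for that symbol. It halts on stopping sets [1], which depend on the chosen parity-check matrix. Maximum-likelihood (ML) decoding fails only when the erased positions contain the support of a nonzero codeword. Redundant rows narrow the gap between the two decoders, and the basic question is how many rows are needed to close it.

Stopping redundancy was introduced in [2]. Its upper bounds were improved in [3], and a hierarchy of stopping redundancies was defined in [4]. Matrices on which iterative decoding corrects every correctable pattern were studied in [5], [6]. In [7], the hierarchy was extended beyond the minimum distance. Its last member, $\rho_r(\mathcal C)$ with $r=n-k$, is the *ML stopping redundancy*. The upper bounds on $\rho_r$ computed in [7] grow exponentially, even for Gallager codes.

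Much less is known about lower bounds. The counting bounds of [2], [4] lose their force when the dual code has light words. For random regular low-density parity-check (LDPC) codes, it was shown in [8] that checks of weight up to a certain multiple of $\log n$ do not suffice. Stretched-exponential lower bounds for monotone circuits that recognize correctable patterns were proved in [9], for codes with large distance and large dual distance.

For graphs without cycles, the governing parameter is the *coding gain* $kd/n$. Large gain rules out small trellises [10], cycle-free Tanner graphs [11], and tree realizations of small complexity [12]. These arguments use small cuts, which a Tanner graph with cycles need not have. Cycles can also be harmless. The vertex checks of the cycle code of any graph achieve ML performance, because every nonempty forest has a leaf. Such codes can have constant rate and distance of order $\log n$.

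In this work, we show that the coding gain remains an obstruction on arbitrary Tanner graphs. For every binary linear code of length $n\ge2$,

$$\rho_r(\mathcal C)\ \ge\ 2^{c\,(kd/n)^{1/1100}}-n ,$$

and the same holds if hidden variables are allowed. Thus, at constant rate and with polynomially many checks, no binary linear code improves on the distance of cycle codes by more than a polylogarithmic factor. To our knowledge, no superpolynomial lower bound was known that applies to all constant-rate codes of a given sublinear distance.

The main step is a duality theorem. If the coding gain exceeds a fixed power of $\log n$, then puncturing and shortening produce a code whose *dual* has polynomially related gain. Related qualitative results on minors of good codes and of matroids of large girth appear in [13], [14]. Our argument is quantitative and does not use the structure theory of matroid minors.

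The paper is organized as follows. Section II fixes the notation. Section III derives the lower bound and its consequences from the duality theorem, which is proved in Section IV. Section V lists open questions. Three lemmas from linear algebra are proved in the appendices.

## II. Preliminaries

### A. Notations

Throughout, $\mathcal C$ is a binary linear $[n,k,d]$ code with $k\ge1$ and $n\ge2$, and $r=n-k$. Logarithms are to base 2 unless written $\ln$. A family of vectors is *$u$-independent* if every nonempty subfamily of at most $u$ members has a nonzero sum.

### B. Stopping Sets and ML Performance

A nonempty set $\mathcal S$ of columns of a parity-check matrix $H$ is a *stopping set* if no row has exactly one 1 in $\mathcal S$. It is *coverable* if these columns are linearly independent.

**Definition 1 ([7]).** For $1\le\ell\le r$, $\rho_\ell(\mathcal C)$ is the least number of rows in a parity-check matrix of $\mathcal C$ that has no coverable stopping set of size at most $\ell$.

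**Definition 2.** A *generalized parity-check matrix* of $\mathcal C$ is a binary matrix whose kernel, projected onto the first $n$ coordinates, is $\mathcal C$. The other coordinates are *hidden* and are always erased. The matrix *achieves ML performance* if iterative decoding recovers the first $n$ symbols whenever the erased positions among them contain no support of a nonzero codeword. The least number of rows in such a matrix is denoted by $\tilde\rho(\mathcal C)$.

Clearly, $\tilde\rho(\mathcal C)\le\rho_r(\mathcal C)$, where we put $\rho_0=0$.

### C. Checks and Minors

A *configuration* is a finite indexed family $(x_e)_{e\in E}$ of binary vectors, considered up to a change of basis. Its code consists of the linear relations among these vectors. We write $M(\mathcal C)$ for the columns of a parity-check matrix of $\mathcal C$.

A *check* is a set $\{e: f(x_e)=1\}$, where $f$ is a linear functional. Thus, checks are the supports of dual codewords. A nonempty check is *minimal* if it contains no smaller nonempty check. We use three elementary facts.

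1. Disjoint nonempty checks are linearly independent, so their number is at most the rank.
2. A nonempty check that is not minimal splits into two disjoint nonempty checks.
3. Deleting a minimal check lowers the rank by exactly one. Hence, suppose that several checks are deleted in turn, and each is minimal when restricted to the elements present at its turn. Then the span of the remaining elements is the common kernel of their functionals, taken within the original span.

For disjoint $X,F\subseteq E$, the vectors indexed by $X$, taken modulo the span of those indexed by $F$, form a *minor*. We say that $F$ is *contracted*. In coding terms, $F$ is punctured and the positions outside $X\cup F$ are shortened. A minor of a minor is a minor.

**Definition 3.** A configuration is *$P$-light* if each of its minors, with $N$ elements and rank $R\ge1$, has a nonempty check of size at most $PN/R$.

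Equivalently, every nonzero dual of a punctured and shortened code has coding gain at most $P$.

## III. Lower Bounds on Stopping Redundancy

### A. Lower Bound for General Codes

**Theorem 1.** *With $c=10^{-7}$, every binary linear $[n,k,d]$ code with $n\ge2$ satisfies*

$$\rho_r(\mathcal C)\ \ge\ \tilde\rho(\mathcal C)\ \ge\ 2^{c\,(kd/n)^{1/1100}}-n .$$

The theorem follows from the next two statements.

**Theorem 2.** *Let $P\ge\max\{10^7,\log n\}$ be an integer. If $kd/n\ge P^{1100}$, then $M(\mathcal C)$ is not $P$-light.*

**Lemma 1.** *If $P\ge\max\{10^7,\,6\log(n+\tilde\rho(\mathcal C))\}$, then $M(\mathcal C)$ is $P$-light.*

The proof of Lemma 1 is a bottleneck argument of the kind used in proof complexity [15]. It uses the following consequence of Edmonds' description of the base polytope [16] and of pipage rounding [17].

*Rounding theorem.* Let $y\in[0,1]^X$ satisfy $\sum_{e\in Y}y_e\le\operatorname{rank}Y$ for all $Y\subseteq X$, with equality for $Y=X$. Let $f$ be monotone and submodular. Let $\hat Y$ contain each $e$ independently with probability $y_e$. Then some basis $S$ satisfies $f(S)\ge\mathbb E f(\hat Y)$.

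*Proof of Lemma 1.* Fix a matrix with $\rho=\tilde\rho(\mathcal C)$ rows that achieves ML performance, and put $N=n+\rho$.

*Step 1.* If none of the first $n$ symbols is erased, the decoder recovers at most $\rho$ hidden symbols. No other hidden symbol is recovered under any erasure pattern. Hence at most $N$ symbols matter, and each of them is a linear functional on $\mathcal C$.

Let $V$ consist of zero, these functionals, and all prefix and suffix sums of the rows that involve only these symbols. Then $|V|\le3N^2$. Every run of the decoder can be carried out inside $V$. It starts from zero and the unerased symbols, and obtains each new member as the sum of two earlier ones.

*Step 2.* Suppose that a minor on a set $X$ violates Definition 3. Among its contractions of positive rank, take one that minimizes $\lambda=|X|/\operatorname{rank}X$. Checks of a contraction are checks of the original minor, so all nonempty checks still have more than $P\lambda$ elements. By the minimality of $\lambda$, every $Y\subseteq X$ satisfies $|Y|\le\lambda\operatorname{rank}Y$.

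We may assume that the contracted set $F$ is independent. Then each word of the code of the minor extends uniquely to a word of $\mathcal C$ supported on $X\cup F$. Hence every $v\in V$ induces a functional on that code. Call $T\subseteq X$ a *representation* of $v$ if this functional is the sum of the symbols in $T$.

Put $w=P\lambda/4$. Two representations of $v$ differ by a check, so at most one has size below $2w$. Let $\mathcal T$ consist of all representations of members of $V$ with size in $[w,2w)$. Then $|\mathcal T|\le3N^2$.

A random set containing each element with probability $1/\lambda$ misses, on average, at most $3N^2e^{-P/4}<1$ members of $\mathcal T$. Apply the rounding theorem to the function that counts the members met. We obtain a basis $S$ of the minor that meets every member of $\mathcal T$.

*Step 3.* Erase the independent set $F\cup S$. We claim that every functional obtained by the decoder has a representation of size below $w$ that avoids $S$. This holds for the unerased symbols. The sum of two such functionals has a representation of size below $2w$ that avoids $S$. That representation is not in $\mathcal T$, so its size is below $w$.

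The decoder recovers any $e\in S$. Adding $e$ to its representation gives a nonempty check of size below $w+1\le P\lambda$, a contradiction. ∎

*Proof of Theorem 1.* Put $N=n+\tilde\rho(\mathcal C)\ge2$ and $P=\max\{10^7,\lceil6\log N\rceil\}$. By Lemma 1 and Theorem 2, $(kd/n)^{1/1100}<P\le10^7\log N$. ∎

**Note 1.** The condition involving $\log n$ cannot be omitted from Theorem 2. Cycle codes of graphs are 2-light, and cubic graphs of large girth give coding gain of order $\log n$.

### B. Stopping Redundancy Hierarchy

Let $d_i$ be the $i$-th generalized Hamming weight [18], that is, the smallest support size of an $i$-dimensional subcode.

**Corollary 1.** *If $1\le i\le k$ and $\max\{1,d_i-i\}\le\ell\le r$, then*

$$\rho_\ell(\mathcal C)\ \ge\ 2^{c\,(id/d_i)^{1/1100}}-n .$$

*Proof.* The case $d_i=1$ is trivial. Otherwise, let $X$ be the support of an $i$-dimensional subcode, with $|X|=d_i$. The code shortened to $X$ has dimension at least $i$ and distance at least $d$. Independent subsets of $X$ have size at most $d_i-i\le\ell$. Therefore, a matrix attaining $\rho_\ell(\mathcal C)$, restricted to $X$, achieves ML performance for the shortened code. Apply Theorem 1. ∎

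### C. Case Study: Codes of Constant Rate

**Corollary 2.** *Consider a family of binary linear codes with rate bounded away from zero.*

1. *If $\tilde\rho(\mathcal C)\le n^{O(1)}$, then $d\le(\log n)^{O(1)}$.*
2. *If $d\ge n^{\beta}$ for a fixed $\beta>0$, then $\tilde\rho(\mathcal C)\ge2^{\Omega(n^{\beta/1100})}$. Moreover, every ordinary parity-check matrix that achieves ML performance has a row of weight $\Omega(n^{\beta/1100}/\log n)$.*

*Proof.* Apply Theorem 1. For the last claim, note that there are at most $n^w$ distinct nonzero rows of weight at most $w$. ∎

The second statement covers every family of LDPC codes of positive rate and linear distance. For such codes, it replaces the logarithmic row weight of [8] by a power of $n$.

**Note 2.** Theorem 1 is tight up to the exponent. Suppose that $10d$ divides $n$. The Gilbert–Varshamov bound provides a $[10d,5d,\ge d]$ code. Take a direct sum of copies of it, with all dual words of each copy as checks. The result has rate $1/2$ and $\rho_r\le n2^{5d}$. In particular, distance of order $\log n$ is attainable with polynomially many rows.

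## IV. Coding Gain and Dual Coding Gain

In this section, $P\ge\max\{10^7,\log n\}$ is an integer, $M=M(\mathcal C)$ is $P$-light, and $q=P^4$. We show that $kd/n<P^{1100}$.

The idea is as follows. Every minor of a light configuration has a sparse matrix, and there are few sparse matrices. On the other hand, light checks allow us to find a graph inside $M$. If the gain is large, contracting paths of this graph produces too many different minors.

### A. Sparse Coordinates and Labelled Graphs

We say that a matrix $A$ *occurs* if the columns of $[\,I\mid A\,]$ form a minor of $M$. A matrix that occurs arises by choosing independent elements of a minor and expanding further elements in them. Its submatrices also occur, since deleting a row amounts to contracting a unit vector.

Row sampling is used in [14] and goes back to [19]. We need the following form.

**Lemma 2.** *Let $A$ have at most $n$ columns and at most $R$ rows, let $u\ge1$ be an integer, and let $\Lambda\ge1$. Suppose that every nonempty sum of at most $u$ columns has weight at least $2\Lambda uP$. Then the columns remain $u$-independent on some set of at most $R/\Lambda$ rows.*

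*Proof.* Keep each row with probability $1/(2\Lambda)$. Some such sum vanishes with probability at most $n^ue^{-uP}<1/2$. More than $R/\Lambda$ rows are kept with probability at most $1/2$. ∎

**Lemma 3.** *Let $A$ occur and have $N$ columns. After its rows are reordered, there is a lower unitriangular matrix $T$ such that the $i$-th row of $TA$ has weight at most $PN/i$. In particular, $TA$ has at most $P^2N$ ones.*

*Proof.* Let $i$ decrease from the number of rows to 1. Some nontrivial combination of the first $i$ rows has weight at most $PN/i$. This is clear if these rows are dependent, and follows from lightness otherwise. Reorder the first $i$ rows so that the combination involves the $i$-th, and take it as the $i$-th row of $TA$. The total weight is at most $PN(1+\ln n)\le P^2N$. ∎

We call the entries of $TA$ *sparse coordinates*. The first $j$ sparse coordinates of a column are an invertible linear function of its first $j$ entries.

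A *labelled graph* is a matrix whose rows are divided into *vertex rows* and *label rows*, such that every column has exactly two ones in the vertex rows. The columns are the edges, and parallel edges are allowed. The *label* of an edge is its part in the label rows. The label of a path is the sum of the labels of its edges.

**Lemma 4.** *Let a labelled graph with $R\ge1$ label rows occur. Then one can delete at most $4R(q+1)$ vertices so that the remaining paths with $q$ edges have fewer than $2^q$ distinct labels.*

*Proof.* Suppose not. Choose $4R$ vertex-disjoint paths with $q$ edges, one after another. At each step, pick the label uniformly among those still available, and then a path with that label. Given the past, the $i$-th label $x_i$ takes any fixed value with probability at most $2^{-q}$.

For each path, contract its edges and the unit vector of its first vertex. The unit vector of its last vertex then becomes $x_i$. The contracted vectors have independent vertex parts, so the unit vectors of the label rows stay independent. Hence the matrix $[x_1\cdots x_{4R}]$ occurs.

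By Lemma 3, there are a set $\mathcal I$ of $2R$ indices and an invertible linear map whose images $y_i$ of the vectors $x_i$, $i\in\mathcal I$, have weight at most $2P^2$. The number of possibilities for $\mathcal I$ and $(y_i)_{i\in\mathcal I}$ is at most

$$2^{4R}(R+1)^{4P^2R}\le2^{(4+4P^3)R}.$$

Fix one of them. At least $R$ of the $y_i$ lie in the span of the earlier ones. The same relations must hold for the $x_i$, which has probability at most $2^{-qR}$. Since $q>4+4P^3$, the total probability is less than one, a contradiction. ∎

### B. Turning Checks into Rows

The following lemmas hold for arbitrary configurations. Their proofs are in the appendices. In the first two, each element $e$ is *assigned* one check that contains it, taken from a given indexed family.

**Lemma 5.** *Suppose that there are $N$ elements and that the checks of the family have total size at most $QN$. Then there is a set of at least $N/(4Q)$ elements on which the fibres of the assignment are checks.*

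**Lemma 6.** *Suppose that there are $N$ elements, of rank at most $J$, and that the family has at most $J$ checks, each of size at most $QN/J$. Then there are pairwise disjoint sets $Z,G_1,\dots,G_t$ of elements with the following properties.*

1. *The* classes *$G_i$ are nonempty and have total size at least $N/(72Q^3)$.*
2. *The assignment is constant on each class.*
3. *Modulo the span of $Z$, the elements of each class are equal, and representatives of the classes are independent.*

**Lemma 7.** *Suppose that $N$ elements, of rank at most $J$, have two partitions into checks of size at most $W$. Assume that blocks from different partitions share at most one element. Let $Q\ge\max\{10^7,WJ/N\}$ and $N\ge8Q^4J$. Then some of the elements form a matrix $[\,I\mid A\,]$ with at most $J$ rows, where $A$ is a labelled simple graph with at least $N/Q^9$ edges and maximum degree at most $W$.*

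### C. Proof of Theorem 2

Assume that $kd/n\ge P^{1100}$. Put

$$m=P^{13},\qquad K=P^{500},\qquad u=P^{521},\qquad u_0=P^{548}.$$

We use twice the following pigeonhole observation. If objects carry indices from $\{1,\dots,J\}$, with $J\le n$, then for some integer $j\le J$, at least a fraction $1/(2P)$ of them have their index in $(j/2,j]$.

*Step 1: many more columns than rows.* Take a systematic parity-check matrix $[\,I\mid A\,]$. Every nonempty sum of at most $u_0$ columns of $A$ has weight at least $d-u_0\ge2P^{1058}n/k$. Apply Lemma 2 with $\Lambda=P^{509}n/k$. We obtain a matrix $A_0$ that occurs and has $k$ columns, which are $u_0$-independent. It has at most $k/P^{509}$ rows.

*Step 2: the first family of vertices.* Apply Lemma 3 to $A_0$, and assign to each column its last nonzero sparse coordinate. For some $j_0\le k/P^{509}$, at least $k/(2P)$ columns have this coordinate in $(j_0/2,j_0]$. These columns have rank at most $j_0$, and the assigned checks have size at most $2Pk/j_0$.

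Lemma 6, with $Q=4P^2$, gives at most $j_0$ classes of total size at least $k/P^8$. Classes of size at most $K$ contain at most $j_0K\le k/P^9$ elements in total. Each class has size at most $2Pk/j_0$. Hence the number $s$ of classes with more than $K$ elements satisfies $s\ge j_0/P^{10}$.

Take a basis of $Z$ and one representative from each of these $s$ classes. Expand $K$ further elements of each of these classes in the chosen vectors, and call each such $K$-set a *group*. The resulting matrix has one row for each group and at most $j_0$ other rows, which we call label rows.

Together with its unit vectors, this matrix consists of columns of $A_0$, and these are $u_0$-independent. Thus every nonempty sum of at most $u$ of its columns has weight at least $u_0-2u$ in the label rows. Apply Lemma 2 to those rows with $\Lambda=P^{25}$. We obtain a matrix $A_1$ that occurs and has the following properties:

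- It has $N=sK$ columns, divided into $s$ groups of size $K$.
- Each group has a row equal to its indicator.
- There are at most $s/P^{15}$ further rows, and the labels $x_e$ in these rows are $u$-independent.

*Step 3: the second family of vertices.* Let $y_e$ be the sparse coordinates of the labels $x_e$. At least half of the groups have total weight at most $2P^2K$ in these coordinates. We work only with such groups.

Call a coordinate *common* in a group if it equals one on more than $K/m$ of its elements. Each group has at most $2P^{15}$ common coordinates. Its labels are independent, because $K\le u$. Hence at least $K/2$ of them have a nonzero coordinate that is not common. Assign to each such element the last coordinate of this kind.

For some $j\le s/P^{15}$, there is a set $E_1$ of at least $N/(8P)$ elements whose assigned coordinates lie in $(j/2,j]$. By construction,

$$\text{for } e\in E_1,\ \text{each nonzero coordinate of } y_e \text{ beyond the } j\text{-th is common in the group of } e. \tag{1}$$

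Let $\bar y_e$ consist of the first $j$ coordinates of $y_e$. Apply Lemma 6 to $(\bar y_e)_{e\in E_1}$ with $Q=16P^2$. We obtain a set $Z$ and at most $j$ new classes, of total size at least $4N/P^8$. Each class has at most $2PN/j$ elements. It meets each group in at most $K/m$ elements, since the assigned coordinate is not common there.

Let $B$ consist of a basis of $Z$ and one representative from each class, so that $|B|\le j$. In $[\,I\mid A_1\,]$, contract the unit vectors of the label rows beyond the $j$-th, and those of the groups that meet $B$. Discard the other elements of these groups, at most $jK\le N/P^{15}$ in all.

Expand the remaining elements of the classes in $B$ and the remaining unit vectors of groups. This shows that a labelled bipartite graph $A_2$ occurs. Its vertices are groups and classes, and each element joins its group to its class. Its label rows correspond to the basis of $Z$. The class indicators and the new labels are linear functions of $x_e$, and together they determine $\bar y_e$ linearly.

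*Step 4: two cases.* By (1), discarding at most $2P^{15}$ elements from each group makes the vectors $\bar y_e$ independent within each group. At least $2N/P^8$ edges remain. Apply Lemma 3 to their new labels, and let $z_e$ be the resulting sparse coordinates. Let $E_2$ be the set of these edges for which $z_e$ has weight at most $2P^2$. Then $|E_2|\ge N/P^8$.

Within a group, the vectors formed by the class indicators and $z_e$ are independent. They therefore have distinct representatives. That is, we can choose $\mu(e)$ to be either the class of $e$ or a nonzero coordinate of $z_e$, so that $\mu$ is injective on each group.

Call $e\in E_2$ *deep* if $\mu(e)$ is a coordinate of index at most $j/P^{14}$. A *bundle* is the set of all deep elements with a given group and a given class. It is *large* if it has at least $P^7$ elements. In Step 5, we treat the case where large bundles contain at least $N/(2P^8)$ elements. The remaining case is treated in Step 6.

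*Step 5: many elements in large bundles.* Keep only the label rows of $A_2$ with index at most $j/P^{14}$, in the order given by Lemma 3. Let $R\ge1$ be their number.

On a large bundle, the first $R$ sparse coordinates give vectors of weight at most $2P^2$ whose supports cover at least $P^7$ positions. These vectors span a space of dimension at least $P^5/2\ge q+1$. Thus the differences of labels within the bundle span a space of dimension at least $q$.

Every vertex of $A_2$ has degree at most $2PN/j$. Deleting any $4R(q+1)$ vertices therefore removes at most $16N/P^9$ edges. At least $N/(4P^8)$ elements of large bundles survive, and a bundle has at most $K/m$ elements. Hence at least

$$\frac{sm}{4P^8}\ \ge\ 2sq$$

large bundles survive. They form a simple graph on at most $2s$ vertices. This graph has a subgraph of minimum degree at least $q$, and hence a path with $q$ edges.

Along this path, choose two elements from each bundle so that the $q$ label differences are independent. Using either element in each bundle gives $2^q$ paths with distinct labels. This contradicts Lemma 4.

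*Step 6: few elements in large bundles.* Now either at least $N/(4P^8)$ elements of $E_2$ are not deep, or there are at least $N/(4P^{15})$ nonempty bundles that are not large. In the first case, keep the elements that are not deep. In the second case, keep one element from each such bundle and redefine $\mu(e)$ to be its class.

In both cases, we have at least $N/P^{16}$ elements, and $\mu$ is injective on each group. Each value of $\mu$ defines a linear functional of $x_e$, and its check on these elements has size at most $P^{15}N/j$. Each element lies in at most $2P^2+1$ of these checks. By Lemma 5, there is a subset $E_3$ of size at least $N/P^{19}$ on which the fibres of $\mu$ are checks.

We now return to $A_1$ and regard the elements of $E_3$ as its columns. They are $u$-independent. They have two partitions into checks, by groups and by fibres, and a group meets a fibre in at most one element.

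Select each group independently with probability $j/s$, and let $s'$ be the number selected. Put $W=P^{16}K$. Let $E_4$ consist of the selected elements of $E_3$ whose fibre has at most $W$ selected elements.

Given that an element is selected, the expected number of other selected elements in its fibre is at most $P^{15}K$. By Markov's inequality, $\mathbb E|E_4|\ge jK/(2P^{19})$. Also, $\mathbb E(s'+j)=2j$. Fix an outcome with

$$|E_4|\ \ge\ \frac{(s'+j)K}{4P^{19}}.$$

By (1), the rank of $E_4$ is at most $j+s'(2P^{15}+1)$, which is at most $J=3P^{15}(s'+j)$. Hence

$$|E_4|\ge P^{465}J,\qquad WJ\le P^{51}|E_4|. \tag{2}$$

Lemma 7, with $Q=P^{51}$, gives a labelled simple graph that occurs. It has at most $J$ rows, at least $|E_4|/P^{459}$ edges, and maximum degree at most $W$.

Together with its unit vectors, this graph consists of columns of $A_1$, and these are $u$-independent. Thus every nonempty sum of at most $2q$ edges has weight at least $u-6q\ge4P^{520}$ in the label rows. By Lemma 2, we may keep $R\le J/P^{515}$ label rows so that the labels are $2q$-independent. In particular, $R\ge1$.

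By (2), deleting any $4R(q+1)$ vertices removes at most $8|E_4|/P^{460}$ edges. At least

$$\frac{|E_4|}{2P^{459}}\ \ge\ (q+1)J$$

edges remain, so there is a subgraph of minimum degree at least $q+1$. At least $2^q$ paths with $q$ edges start at any fixed vertex of this subgraph. Two of them differ in a nonempty set of at most $2q$ edges, so their labels are distinct. This again contradicts Lemma 4. ∎

## V. Conclusions

We proved a lower bound on the ML stopping redundancy of every binary linear code in terms of its length and coding gain. At constant rate, it shows that exact ML performance with polynomially many checks requires polylogarithmic minimum distance, even when hidden variables are allowed.

The constants make the bound of asymptotic interest only. We expect $\log(n+\tilde\rho)=\Omega(kd/n)$, which would match Note 2 and the trellis bound of [10], but we have not proved this. The argument concerns exact ML performance. It leaves open the corresponding questions for approximate performance and for large alphabets.

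## Appendix A

*Proof of Lemma 5.* Select each check of the family independently with probability $p=1/(2Q)$. Keep an element if its assigned check is the only selected check that contains it. An element lying in $t$ checks is kept with probability at least $p(1-pt)$. The average of $t$ is at most $Q$, so the expected number kept is at least $N/(4Q)$. On the kept set, each nonempty fibre is the restriction of its check. ∎

*Proof of Lemma 6.* By Lemma 5, we may start from $N_1\ge N/(4Q)$ elements partitioned into checks, called *blocks*, on which the assignment is constant. Each block has size at most $QN/J$.

We proceed in rounds. In each round, first delete blocks one at a time, as long as some block is a minimal check of the remaining elements. Then split every remaining block into two nonempty checks.

The rank minus the number of blocks lies between $0$ and $J$. A deletion leaves this quantity unchanged, and a split lowers it by one. If at least $N_1/2$ elements remain at the end of a round, then that round made at least

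$$\frac{N_1/2}{QN/J}\ \ge\ \frac{J}{8Q^2}$$

splits. There are at most $8Q^2$ such rounds. Since $Q\ge1$, more than $N_1/2$ elements are deleted within $9Q^2$ rounds. Hence one round deletes at least $N_1/(18Q^2)\ge N/(72Q^3)$ elements.

Take the blocks deleted in that round as the classes, and let $Z$ be the set left after it. The classes are disjoint checks of the set present at the start of the round. By Fact 3, the span of $Z$ is the common kernel of their functionals. This gives property 3. ∎

## Appendix B

*Proof of Lemma 7.* Consider a subset $X$ together with two partitions of $X$ into nonempty checks of $X$, refining the given partitions. Let $V$ be the total number of blocks, and choose these objects to maximize

$$\Phi=|X|-\frac{N}{4J}\,\bigl(2\operatorname{rank}X-V\bigr).$$

The expression in parentheses lies in $[0,2J]$. Comparison with the original partitions gives $|X|\ge N/2$.

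View the blocks as the vertices of a simple bipartite graph with edge set $X$. We have $V\le2J$. Moreover, $V$ is at least the average degree, so $V\ge N/(2J)\ge4Q^4$. Each original partition has at most $J$ blocks, so $W\ge N/J\ge8Q^4$.

Put $\tau=\lceil V/Q^4\rceil$ and $\varepsilon=\tau/V$. Then $Q^{-4}\le\varepsilon\le2Q^{-4}$ and $\varepsilon W\ge1$. Draw vertices $v_1,\dots,v_\tau$ independently and uniformly. Starting from $X$, *accept* $v_l$ and delete its elements if its restriction to the remaining elements is a minimal check. Otherwise *reject* it.

An acceptance lowers the rank by one. It empties at most one block of each partition, by minimality. Thus it does not increase $2\operatorname{rank}X-V$ for the remaining set.

Suppose that, after $i$ acceptances, $\sigma$ nonempty blocks are not minimal. Splitting them gives a choice whose value is at least $\Phi-iW+\sigma N/(4J)$. By maximality, $\sigma\le4Qi$. At most $2i$ blocks are empty. Hence each draw is rejected with probability at most $6Q\varepsilon$.

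Fix one neighbour for each vertex. Call a draw *bad* if it is rejected or if its fixed neighbour is drawn. This has probability at most $7Q\varepsilon$. Let $D_l$ be the number of draws adjacent to $v_l$. Then

$$\mathbb ED_l=\frac{2(\tau-1)|X|}{V^2}\ge\frac{\varepsilon N}{2V}\ge\frac{\varepsilon W}{4Q},\qquad \mathbb ED_l^2\le2(\varepsilon W)^2 .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\bigl[D_l\,\mathbf 1\{l\text{ is bad}\}\bigr]\le\sqrt{14Q\varepsilon}\;\varepsilon W\le\frac{\varepsilon W}{16Q}\le\frac14\,\mathbb ED_l .$$

The draws that are not bad are distinct vertices, which we call *good*. The expected number of edges between good vertices is at least

$$\tau\Bigl(\frac12-\frac14\Bigr)\mathbb ED_1\ \ge\ \frac{\varepsilon^2N}{8}\ \ge\ \frac{N}{Q^9}.$$

Fix an outcome with at least this many edges, and let $Z$ be the set of elements left at the end. By Fact 3, its span is the common kernel of the accepted checks.

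For a good vertex $v$, let $p_v$ be the edge to its fixed neighbour. This element lies in $v$ and in no other accepted check. Thus the $p_v$ are independent modulo the span of $Z$. Every edge between good vertices $v$ and $v'$ equals $p_v+p_{v'}$ modulo that span. Expanding these edges in the $p_v$ and a basis of $Z$ gives the required labelled graph. ∎

## References

[1] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[2] M. Schwartz and A. Vardy, "On the stopping distance and the stopping redundancy of codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] J. Han and P. H. Siegel, "Improved upper bounds on stopping redundancy," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] T. Hehn, O. Milenkovic, S. Laendner, and J. B. Huber, "Permutation decoding and the stopping redundancy hierarchy of cyclic and extended cyclic codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

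[5] H. D. L. Hollmann and L. M. G. M. Tolhuizen, "On parity-check collections for iterative erasure decoding that correct all correctable erasure patterns of a given size," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] J. H. Weber and K. A. S. Abdel-Ghaffar, "Results on parity-check matrices with optimal stopping and/or dead-end set enumerators," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] Y. Yakimenka, V. Skachek, I. E. Bocharova, and B. D. Kudryashov, "Stopping redundancy hierarchy beyond the minimum distance," arXiv:1804.06770, 2018.

[8] J. Zhu, "Limits of weight-bounded redundant checks for peeling decoding of random regular LDPC codes," arXiv:2610.05260, 2026.

[9] B. Cavalar, T. Borém Fabris, P. Mukhopadhyay, S. Srinivasan, and A. Yehudayoff, "Negations are powerful even in small depth," arXiv:2512.19515, 2025.

[10] A. Lafourcade and A. Vardy, "Lower bounds on trellis complexity of block codes," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

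[11] T. Etzion, A. Trachtenberg, and A. Vardy, "Which codes have cycle-free Tanner graphs?" *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[12] N. Kashyap, "Constraint complexity of realizations of linear codes on arbitrary graphs," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[13] P. Nelson and S. H. M. van Zwam, "On the existence of asymptotically good linear codes in minor-closed classes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[14] J. Davies, M. Hatzel, K. Knauer, R. McCarty, and T. Ueckerdt, "Girth in $GF(q)$-representable matroids," arXiv:2504.21797, 2025.

[15] A. Haken, "The intractability of resolution," *Theoret. Comput. Sci.*, vol. 39, 1985.

[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[17] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

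[18] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[19] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.
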